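# Unaligned Graph Multiview Canonical Correlation Analysis: Exact Minimax Accuracy in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph multiview canonical correlation analysis (GMCCA) estimates common sources from several views and a graph over the entities, but it needs every entity in every view. This paper determines what can be learned when each view covers its own subset of the nodes, and the subsets may even be disjoint. The numbers of views and sources are fixed. Each view covers a positive fraction of the nodes, has dimension proportional to and smaller than its sample size, and carries Gaussian noise of unknown covariance. The graph enters through an arbitrary bounded source covariance. Given this covariance and the signal-to-noise matrices, a spectral variant of GMCCA returns a bounded number of features whose accuracy approaches the value of an explicit fixed-point formula. This holds for all sources whose quadratic forms concentrate. For Gaussian sources, no method with sublinearly many features has higher worst-case accuracy, whatever its running time. A sharp recovery threshold follows, which quantifies how a graph replaces paired samples.

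**Index Terms:** Canonical correlation analysis, unaligned views, signal processing over graphs, minimax estimation, phase transition.

## I. Introduction

Multiview data are often collected on different entities. Stations in a sensor network carry different instruments, and some users of a social network post text while others post images. Few entities, or none, appear in two views. What remains is a graph indicating which entities are alike.

Canonical correlation analysis (CCA) and its multiview versions rely on paired samples [1], [2]. Chen, Wang, and Giannakis introduced GMCCA, which also asks the common sources to be smooth over a graph [3]. Their generalization bound controls the disagreement between views, but does not say when the sources are recovered or what the graph contributes. They leave unaligned datasets as an open direction. Methods for partly paired and unpaired data include [4], [5].

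Sharp high-dimensional results concern aligned data. For two views, the phase transition of sample CCA was located in [6], and the error of its canonical variables was computed in [7]. With known identity covariances, the two-view information-theoretic threshold appears in [8], and exact optimality of ridge CCA in [9]. Related results cover multiview spiked matrices [10]–[12], and block models with isotropic covariates at every node [13], [14]. We know of no previous exact minimax result for unaligned views with unknown covariances, even without a graph.

This paper gives one for $M$ views, $d$ sources, and $N$ nodes, with Gaussian noise and proportional dimensions. The precise assumptions are (A1)–(A3) below. From the source covariance, the observation pattern, and the signal-to-noise matrices, we compute two numbers $\alpha^\star$ and $\lambda$, and prove the following.

- An unaligned version of GMCCA, using at most $Md^3$ features, captures source energy at least $\alpha^\star$ per node, up to an arbitrarily small loss (Theorem 1).
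- For Gaussian sources, no method using $o(N)$ features exceeds $\alpha^\star$ in the worst case over loadings and noise covariances (Theorem 2).
- We have $\alpha^\star>0$ exactly when $\lambda>1$. For one source, the role of the number of pairs is played by a sum of squared source correlations (Corollary 1).

The proofs use integration by parts under the posterior. A first-order identity places everything learnable in the near-kernel of one matrix. The energy there is found by subtraction, as for condensation in the spherical model [15]. A second-order identity excludes spurious eigenvalues. Bounds of this last kind usually come from free probability [16], [17]. Matrices whose informative eigenvalue has a fixed location also arise from linearized message passing [11]. The minimax reduction follows the Hunt–Stein approach of [18], with an explicit, asymptotically least favorable prior.

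*Notation:* Matrices on which operators act are treated as vectors and written in lowercase. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_1$ the nuclear norm. "Bounded" means uniformly in $N$. For random operators, $F\approx F'$ means $\mathbb E\|F-F'\|_1=o(N)$. Operators defined on a subspace are extended by zero, and $F_+$ is the positive part of $F$.

## II. Preliminaries

For aligned views and a graph Laplacian $L_{\mathcal G}$, GMCCA [3] solves

$$\min_{\{U_m\},\,SS^\top=I}\ \sum_{m=1}^M\|U_m^\top X_m-S\|_F^2+\gamma\,\mathrm{Tr}(SL_{\mathcal G}S^\top).\tag{1}$$

Now let view $m$ cover a known set $\Omega_m$ of $N_m$ nodes. Let $S\in\mathbb R^{d\times N}$ hold the sources, and let $S_m$ collect its columns in $\Omega_m$. We observe

$$X_m=A_mS_m+\Sigma_m^{1/2}Z_m\in\mathbb R^{D_m\times N_m},\tag{2}$$

where the $Z_m$ are standard Gaussian matrices, independent of each other and of $S$. The loadings $A_m$ and covariances $\Sigma_m\succ0$ are unknown. The signal-to-noise matrices are $B_m:=A_m^\top\Sigma_m^{-1}A_m$. They need not commute or be invertible, so a source may appear in only some views.

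The graph enters through a deterministic operator $K\succeq0$ on $\mathbb R^{d\times N}$. We assume:

**(A1)** $M$ and $d$ are fixed, each $N_m/N$ has a positive limit, and each $c_m:=D_m/N_m$ has a limit in $(0,1)$.

**(A2)** $K$ and the $B_m$ are bounded, and $\sup_{\|F\|\le1}\mathbb E|s^\top Fs-\mathrm{Tr}(FK)|=o(N)$, where $F$ is deterministic.

The last condition holds for $s\sim\mathcal N(0,K)$. The choice matching (1) is $s^\top K^{-1}s=\mu\|S\|_F^2+\gamma\mathrm{Tr}(SL_{\mathcal G}S^\top)$ with $\mu>0$. It gives $\|K\|\le1/\mu$ for every graph with nonnegative weights.

An *embedding* is a data-dependent matrix $\hat S$ with $N$ columns, whose rows are the features. Its accuracy is the source energy that these features explain linearly:

$$\mathrm{acc}(\hat S):=\frac1N\,\mathbb E\Big[\|S\|_F^2-\min_\Theta\|S-\Theta\hat S\|_F^2\Big].$$

It will help to put (2) in reduced form. Let $\bar K_m$ be the average of the $d\times d$ diagonal blocks of $K$ over $\Omega_m$, and set $\Gamma_m:=I+B_m^{1/2}\bar K_mB_m^{1/2}$. By the polar decomposition of $\Sigma_m^{-1/2}A_m$, the view $X_m$ is an invertible matrix times

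$$\begin{bmatrix}Z_m^-\\ Y_m\end{bmatrix},\qquad Y_m:=\Gamma_m^{-1/2}(B_m^{1/2}S_m+Z_m').\tag{3}$$

Here $Z_m^-$ and $Z_m'$ are independent standard Gaussian matrices with $D_m-d$ and $d$ rows. Conversely, any invertible matrix times (3) follows model (2) with the same $B_m$.

The vector $y=(Y_m)_m$ lies in $\mathcal H:=\bigoplus_m\mathbb R^{d\times N_m}$. For a tuple $R=(R_m)_m$ of $d\times d$ matrices, let $[R]$ multiply block $m$ on the left by $R_m$. Operations and inequalities on tuples are blockwise, and $1-c$ stands for $((1-c_m)I)_m$. For an operator $F$ on $\mathcal H$, let $\tau_m(F)$ be the average of its $N_m$ diagonal $d\times d$ blocks in view $m$, and write $\tau=(\tau_m)_m$. Define

$$Js:=(\Gamma_m^{-1/2}B_m^{1/2}S_m)_m,\qquad C:=JKJ^\top+[\Gamma^{-1}],\qquad Q:=KJ^\top C^{-1}.$$

Both $C$ and $C^{-1}$ are bounded, and $\tau(C)=I$. For $s\sim\mathcal N(0,K)$, we have $y\sim\mathcal N(0,C)$, and $s-Qy$ is independent of $y$.

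Let $V_m$ and $V_m^-$ be the row spaces of $X_m$ and $Z_m^-$, and write $V=(V_m)_m$. Let $\mathcal H_V$ consist of the elements of $\mathcal H$ whose $m$-th block has its rows in $V_m$ for every $m$. Define $\mathcal H^-$ likewise from the $V_m^-$, and let $P$ project onto $\mathcal H_V$. Then $y\in\mathcal H_V$, while $\mathcal H^-$ is independent of $(s,y)$ and has codimension $Md^2$ in $\mathcal H_V$.

## III. Graph-regularized Unaligned MCCA

For trial sources $\tilde S$ and invertible $K$, the counterpart of the cost in (1) is

$$\sum_m\|U_m^\top X_m-B_m^{1/2}\tilde S_m\|_F^2+\tilde s^\top K^{-1}\tilde s .$$

Put $v:=(\Gamma_m^{-1/2}U_m^\top X_m)_m\in\mathcal H_V$. The minimum over $\tilde s$ is $v^\top C^{-1}v$, attained at $Qv$. Both expressions also make sense for singular $K$. Graph-regularized unaligned (GU) MCCA subtracts a correction that depends on the dimensions, and works with

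$$T_C:=C^{-1}-[(1-c)\,\tau(C)^{-1}],\qquad H:=PT_CP\ \text{ on }\mathcal H_V.\tag{4}$$

Let $\Pi_\eta$ project onto the span of the eigenvectors of $H$ in $\mathcal H_V$ with eigenvalues at most $\eta$.

For tuples $R\succeq0$, define

$$G(R):=(C^{-1}+[R])^{-1},\qquad \Phi_N(R):=(1-c)\big(\tau(G(R))^{-1}-I\big),$$

$$\alpha_N(R):=\frac1N\mathrm{Tr}\big(Q(C-G(R))Q^\top\big).$$

For Gaussian sources, $\alpha_N(R)$ is the energy per node explained by observing $[R]^{1/2}y$ in unit white noise. The derivative of $\Phi_N$ at zero is the linear map $\Phi_N'(R)=(1-c)\,\tau(C[R]C)$ on symmetric tuples.

**(A3)** $\Phi_N$ and $\alpha_N$ converge pointwise to limits $\Phi$ and $\alpha$.

These maps are Lipschitz on bounded sets, uniformly in $N$. Hence (A3) always holds along a subsequence, and the convergence is locally uniform.

**Lemma 1.** *Under (A1)–(A3), the following hold.*

(i) *For $0\le\eta\le1$, the equation $R=\eta I+\Phi(R)$ has a largest solution $R^\eta\succeq0$, and $R^\eta\to R^\star:=R^0$ as $\eta\downarrow0$. For $\eta>0$ the positive semidefinite solution is unique, and the corresponding solution $R_N^\eta$ for $\Phi_N$ tends to it.*

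(ii) *$\Phi(R^\star/2)-R^\star/2\succeq aR^\star$ for some $a>0$.*

(iii) *$\Phi_N'$ has a limit $\Phi'$. Let $\lambda$ be its spectral radius, and let $\alpha^\star:=\alpha(R^\star)$. Then $\alpha^\star>0$ if and only if $\lambda>1$.*

*Proof.* For $F\succ0$ and $u\in\mathbb R^d$, Lagrange multipliers give

$$u^\top\tau_m(F^{-1})^{-1}u=\min\frac1{N_m}\sum_{i\in\Omega_m}x_i^\top Fx_i .$$

The minimum is over $x_i\in\mathcal H$ such that the average over $i$ of column $(m,i)$ of $x_i$ is $u$. Hence $\Phi_N$ is monotone and concave in the semidefinite order (cf. [19]), with $\Phi_N(0)=0$. Choosing $x_i$ to be $u$ in that column and zero elsewhere gives

$$\Phi_N(R)\preceq(1-c)(R+\kappa I),\tag{5}$$

where $\kappa$ bounds $\|C\|$ and $\|C^{-1}\|$. These properties pass to $\Phi$.

(i) By (5), for a large constant $b$, all solutions lie below $bI$, and the iteration $R\mapsto\eta I+\Phi(R)$ decreases from $bI$. Its limit is the largest solution. This solution is monotone in $\eta$, and its limit at zero is a solution dominating $R^0$, hence equal to it.

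Let $R$ be any solution with $\eta>0$. If $\tilde R\preceq(1+t)R$ with $t\ge0$, concavity gives

$$\eta I+\Phi(\tilde R)\preceq(1+t)R-t\eta I\preceq\big(1+t(1-\eta/b)\big)R.$$

The iteration from $bI$ therefore converges geometrically to $R$, which proves uniqueness. The same argument applies to $\Phi_N$, and compactness gives $R_N^\eta\to R^\eta$.

(ii) The function $h(t):=u^\top(\Phi(tR^\star)-tR^\star)_m\,u$ is concave and vanishes at $0$ and $1$, so $h(1/2)\ge0$. It is real analytic for $t>0$ by Vitali's theorem, because $\|G(tR^\star)\|\le\kappa$ for $\mathrm{Re}\,t>0$. If $h(1/2)=0$, then $h$ vanishes on $[0,1]$, and thus for all $t>0$. By (5), this forces $R_m^\star u=0$. So $\Phi(R^\star/2)-R^\star/2$ is positive semidefinite, and its kernel is contained in that of $R^\star$.

(iii) The Woodbury identity gives

$$C-G(R)\succeq C[R]C/(1+\kappa\|R\|).\tag{6}$$

Together with $F^{-1}-I\succeq I-F$ and concavity, this yields

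$$\Phi_N'(R)/(1+\kappa\|R\|)\preceq\Phi_N(R)\preceq\Phi_N'(R).$$

Scaling $R$ toward zero shows that $\Phi_N'$ converges. Its limit preserves the semidefinite order. Since $R^\eta\succ0$ and $\Phi'(R^\eta)\preceq(1+\kappa\|R^\eta\|)R^\eta$, we get $\lambda\le1+\kappa\|R^\star\|$. Thus $R^\star=0$ implies $\lambda\le1$ and $\alpha^\star=0$.

If $R^\star\ne0$, then (ii) gives $\Phi'(R^\star)\succeq(1+2a)R^\star$, so $\lambda>1$. Suppose that nevertheless $\alpha^\star=0$. Then (6) gives $\|[R^\star]^{1/2}JK\|_F^2=o(N)$, and hence $\Phi_N'(R^\star)=(1-c)\Gamma^{-1}R^\star\Gamma^{-1}+o(1)$. As $\Gamma\succeq I$, this implies $\|\Phi'(R^\star)\|<\|R^\star\|$, a contradiction. ∎

> **Algorithm 1: Graph-regularized unaligned MCCA**
>
> 1. **Input:** $\{X_m,\Omega_m,B_m\}$, $K$, and $\eta\in(0,1/2]$.
> 2. **Build** $H$ and $Q$, and compute $R_N^\eta$ by the iteration in Lemma 1.
> 3. **Diagonalize** $H$ to obtain $\Pi_\eta$.
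> 4. **Find** the $Md^2$ leading eigenvectors $v_k$ of $\Pi_\eta[R_N^\eta]\Pi_\eta$ within the range of $\Pi_\eta$, or all of them if there are fewer.
> 5. **Output** $\hat S_\eta$, formed by stacking the $d\times N$ matrices $Qv_k$.

*Remark 1.* Each iteration and eigendecomposition costs $O(N^3)$. Only the row spaces of the views are used, so the accuracy depends on $(A_m,\Sigma_m)$ only through $B_m$.

*Remark 2.* We allow more than $d$ features because unaligned data can have additional symmetries. For example, the relative sign of a source on two disconnected components, seen by different views, cannot be identified.

## IV. Accuracy of GUMCCA

In Lemmas 2–4, $C$ is *any* positive definite operator on $\mathcal H$ with $C$ and $C^{-1}$ bounded, and (A1) holds. We draw $y\sim\mathcal N(0,C)$ independently of the $V_m^-$, and let $V_m$ be spanned by $V_m^-$ and the rows of $Y_m$. Define $H$ by (4), and set $\Psi:=\mathbb E[yy^\top\mid V]$.

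**Lemma 2.** *We have $H\Psi\approx P$. If moreover $\mathbb E\|\Psi\|=o(N)$, then $\lambda_{\min}(H)\ge-o_{\mathbb P}(1)$.*

*Proof.* Given $V$, the vector $y$ has density proportional to $e^{-U}$ on $\mathcal H_V$, where

$$U(y)=\tfrac12y^\top C^{-1}y-\sum_m\tfrac{N_m-D_m}2\log\det(Y_mY_m^\top).$$

To see this, consider two measures on pairs $(Y_m,V_m)$. The first takes $Y_m$ from Lebesgue measure and $V_m$ uniformly among subspaces containing its rows. The second takes $V_m$ uniformly and $Y_m$ from Lebesgue measure on $V_m^d$, weighted by $\det(Y_mY_m^\top)^{(N_m-D_m)/2}$. Both are orthogonally invariant, and the orbits are indexed by $Y_mY_m^\top$. Under both, this Gram matrix has density proportional to $\det^{(N_m-d-1)/2}$, by the Wishart Jacobian. The measures are therefore proportional, and multiplying by the Gaussian density gives the claim.

Put $\Lambda_m:=Y_mY_m^\top/N_m$ and $\zeta:=\max_m\|\Lambda_m^{-1}-\tau_m(C)^{-1}\|$. Each diagonal entry of $\Lambda_m^{-1}$ is $N_m$ divided by the squared distance of one row from the span of the others. That squared distance stochastically dominates a constant times $\chi^2_{N_m-d+1}$. So $\Lambda_m^{-1}$ has bounded moments of each fixed order for large $N$. Since $\Lambda_m-\tau_m(C)\to0$ in probability, $\zeta\to0$ in every $L^p$.

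The density is twice continuously differentiable with Gaussian tails. Integration by parts gives

$$\mathbb E[\nabla U\,y^\top\mid V]=P,\qquad \mathbb E[\nabla^2U\mid V]=\mathbb E[\nabla U\nabla U^\top\mid V]\succeq0.$$

The gradient $\nabla U=PC^{-1}y-[(1-c)\Lambda^{-1}]y$ is within $\zeta\|y\|$ of $Hy$. Thus $\mathbb E\|H\Psi-P\|_1\le\mathbb E\,\zeta\|y\|^2=o(N)$.

For a unit vector $h=(h_m)\in\mathcal H_V$, differentiating again gives

$$h^\top\nabla^2U\,h\le h^\top Hh+\zeta+\sum_m\frac2{N_m}\|\Lambda_m^{-1}\|^2\,\|h_mY_m^\top\|_F^2 .$$

Each entry of $h_mY_m^\top$ is the inner product of $y$ with a vector of norm at most one. Taking conditional expectations, we find, uniformly in $h$,

$$0\le h^\top Hh+O(\|\Psi\|/N)+O\big(\mathbb E[\zeta+\zeta^2\|y\|^2/N\mid V]\big).$$

The second assertion follows. ∎

Three consequences will be used. Multiplying $H\Psi\approx P$ by $\Pi_\eta$ and taking traces gives, for every fixed real $\eta$,

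$$\mathbb E\,\mathrm{rank}\,\Pi_\eta\le\eta\,\mathbb E\|\Pi_\eta y\|^2+o(N).\tag{7}$$

For $\eta<0$, both expectations in (7) must be $o(N)$. Letting $\eta\uparrow0$ yields

$$H_+\approx H,\qquad H_+\Psi\approx P.\tag{8}$$

For $\eta>0$, we have $(P-\Pi_\eta)\Psi\approx H^{-1}(P-\Pi_\eta)$, where $H$ is inverted on the range of $P-\Pi_\eta$. Since $\Psi$ is symmetric,

$$\Psi\approx\Pi_\eta\Psi\Pi_\eta+H^{-1}(P-\Pi_\eta).\tag{9}$$

Because $\mathbb E\Psi=C$, the first term in (9) can be found from the second. We do this through the operator $W_\eta:=(H_++\eta)^{-1}$ on $\mathcal H_V$.

**Lemma 3.** *Let $\tau(C)=I$ and fix $\eta>0$. There are bounded deterministic tuples $\tilde R\succeq0$ with*

$$\tilde R=\eta I+\Phi_N(\tilde R)+o(1),\qquad \mathbb EW_\eta\approx G(\tilde R).$$

*Proof.* We use a standard leave-one-out argument. Fix $z=\eta+i\omega$ with $\omega>0$, and let $W:=(H+z)^{-1}$ on $\mathcal H_V$. For a unit vector $\phi\perp V_m$, let $\iota:\mathbb R^d\to\mathcal H$ place $u\phi^\top$ in block $m$. Let $W^\phi$ be the resolvent obtained by adjoining $\phi$ to $V_m$. Block inversion gives

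$$W=W^\phi-W^\phi\iota(\iota^\top W^\phi\iota)^{-1}\iota^\top W^\phi.\tag{10}$$

All factors are bounded, because the imaginary part of $W^\phi$ is uniformly negative definite on its subspace.

By (10), changing finitely many spanning vectors changes $W$ by $O(1)$ in nuclear norm. To compute $\mathbb EW$, we may therefore let the $V_m$ be spanned by independent standard Gaussian vectors. The Efron–Stein inequality then shows that the entries of $\tau(W)$ have variance $O(1/N)$.

Let $\phi$ run through a uniformly random orthonormal basis of each $V_m^\perp$. Using $P(T_C+z)W=P$, $\iota^\top(T_C+z)W^\phi=\iota^\top$, and (10), we get

$$(T_C+z)W=I-\sum_{m,\phi}\iota(\iota^\top W^\phi\iota)^{-1}\iota^\top W^\phi .$$

Given the enlarged subspace and the other views, $\phi$ is uniform on the unit sphere of that $(D_m+1)$-dimensional subspace. Hence $\iota^\top W^\phi\iota=\tau_m(\mathbb EW)/c_m+o(1)$ in $L^2$. Substituting this deterministic matrix costs $o(N)$ in expected nuclear norm, since there are $O(N)$ terms of rank at most $d$.

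The conditional mean of $\phi\phi^\top$ is the enlarged projector divided by $D_m+1$. Summing over the $N_m-D_m$ vectors in each view gives

$$\big(T_C+z+[(1-c)\,\tau(\mathbb EW)^{-1}]\big)\mathbb EW\approx I.$$

By (8), $W\approx(H_++z)^{-1}$, which is within $\omega/\eta^2$ of $W_\eta$ in norm. Also $\tau(W_\eta)$ is bounded below by a positive multiple of $I$. Letting $\omega\downarrow0$, we obtain

$$(C^{-1}+[\tilde R])\,\mathbb EW_\eta\approx I,\qquad \tilde R:=\eta I+(1-c)\big(\tau(\mathbb EW_\eta)^{-1}-I\big).$$

For any $\delta>0$, we have $W_\eta\preceq H^{-1}(P-\Pi_\delta)+\Pi_\delta/\eta$. So (7) and (9) give $\tau(\mathbb EW_\eta)\preceq(1+O(\delta/\eta)+o(1))I$. Thus $\tilde R\succeq0$ for large $N$. Multiplying by $G(\tilde R)$ gives the second claim, and applying $\tau$ gives the first. ∎

**Lemma 4.** *On $\mathcal H^-$, the quadratic form of $T_C$ is at least $-o_{\mathbb P}(1)$ times the squared norm.*

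*Proof.* Congruence by $[\tau(C)^{1/2}]$ preserves $\mathcal H^-$, so we may assume $\tau(C)=I$. Fix $\eta>0$ and put $C':=G(\tilde R)$, with $\tilde R$ from Lemma 3. In spectral norm,

$$T_{C'}=T_C+[\tilde R-\Phi_N(\tilde R)]=T_C+\eta I+o(1).$$

Draw $y'\sim\mathcal N(0,C')$, and build the primed objects from the same $V_m^-$. Then $P'-P$ has bounded rank, so $H'\approx H_++\eta P$ by (8).

Let $f(t)$ be $0$ for $t\le\eta/2$ and $1/t$ for $t\ge\eta$, with linear interpolation in between. The map $F\mapsto\mathrm{Tr}f(F)$ is Lipschitz in nuclear norm. Therefore

$$\mathbb E\,\mathrm{Tr}\,H'^{-1}(P'-\Pi'_{\eta/2})\ge\mathbb E\,\mathrm{Tr}f(H')=\mathbb E\,\mathrm{Tr}\,W_\eta+o(N)=\mathrm{Tr}\,C'+o(N).$$

Now take expected traces in (9) for the primed model, at level $\eta/2$. Since $\mathbb E\Psi'=C'$, the first term has expected trace $o(N)$. The second has norm at most $2/\eta$. Hence $\mathbb E\|\Psi'\|=o(N)$, and Lemma 2 gives $\lambda_{\min}(H')\ge-o_{\mathbb P}(1)$. Restrict to $\mathcal H^-\subset\mathcal H_{V'}$ and let $\eta\downarrow0$. ∎

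We now return to model (2).

**Theorem 1.** *Under (A1)–(A3), the output of Algorithm 1 has at most $Md^3$ rows and satisfies*

$$\liminf_{\eta\downarrow0}\ \liminf_{N\to\infty}\ \mathrm{acc}(\hat S_\eta)\ge\alpha^\star,$$

*uniformly over all $(A_m,\Sigma_m)$ with $A_m^\top\Sigma_m^{-1}A_m=B_m$. This remains true if the algorithm receives deterministic positive semidefinite approximations of $K$ and $B_m$ with errors $o(1)$ in spectral norm.*

*Proof.* Write $\varepsilon_\eta$ for any deterministic quantity with $\lim_{\eta\downarrow0}\limsup_N|\varepsilon_\eta|=0$. Put $y_0:=\Pi_\eta y$ and $\tilde y:=\eta W_\eta y$. For $t\ge0$,

$$\Big(\mathbf 1_{t\le\eta}-\frac\eta{t+\eta}\Big)^2\le\frac{\eta t}{(t+\eta)^2}\le2\Big(\frac{2\eta}{t+2\eta}-\frac\eta{t+\eta}\Big).$$

Thus $\|y_0-\tilde y\|^2\le2\,y^\top(2\eta W_{2\eta}-\eta W_\eta)y=:\xi$. Let $\Xi_m$ project onto the kernel of $R_m^\star$. We claim that

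$$\begin{aligned}\mathbb E\langle s,Q\tilde y\rangle&=N(\alpha^\star+\varepsilon_\eta),&\quad\mathbb E\|Q\tilde y\|^2&=N(\alpha^\star+\varepsilon_\eta),\\ \mathbb E\|[\Xi]\tilde y\|^2&=N\varepsilon_\eta,&\mathbb E\,\xi&=N\varepsilon_\eta.\end{aligned}\tag{11}$$

*Step 1: Gaussian sources.* By uniqueness in Lemma 1, the tuple $\tilde R$ of Lemma 3 tends to $R^\eta$. By (8), $\eta W_\eta\Psi=\Psi-W_\eta H_+\Psi\approx\Psi-W_\eta$. Hence

$$\mathbb E[\tilde yy^\top]\approx C-G(R^\eta).$$

It follows that $\mathbb E\xi=2\,\mathrm{Tr}(G(R^\eta)-G(R^{2\eta}))+o(N)=N\varepsilon_\eta$.

By (9), $\mathbb E[y_0y^\top]\approx\mathbb E[y_0y_0^\top]$. So both $\mathbb E[\tilde yy^\top]$ and $\mathbb E[\tilde y\tilde y^\top]$ are within $N\varepsilon_\eta$ of $C-G(R^\star)$ in nuclear norm. Since $s-Qy$ is centered and independent of $(y,V)$, the first line of (11) follows. Finally, $\tau(C-G(R^\star))$ tends to $I-(I+R^\star/(1-c))^{-1}$, which vanishes on the kernel of $R^\star$. This gives the remaining relation.

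*Step 2: General sources.* Let $x=(s,y)$, and let $K_x$ be its covariance in the Gaussian model. By (A2) and the independence of the noise,

$$\mathbb E|x^\top Fx-\mathrm{Tr}(FK_x)|=o(N)\tag{12}$$

for every bounded $F$ independent of $x$. In particular, $\|x\|^2/N$ is uniformly integrable.

The quantities in (11) are quadratic forms in $x$ built from $P$, bounded deterministic operators, and continuous functions of $PT_CP$. By uniform approximation, it suffices to treat polynomials. Let $P_m^-$ project onto $V_m^-$, and set $\bar Y_m:=Y_m(I-P_m^-)$. The projector onto $V_m$ is

$$P_m^-+\bar Y_m^\top(\bar Y_m\bar Y_m^\top)^{-1}\bar Y_m .$$

By (12), $\bar Y_m\bar Y_m^\top/N$ is bounded below by a positive multiple of $I$ with probability tending to one. After expansion, each polynomial quadratic form divided by $N$ is a fixed continuous function of finitely many $x^\top Fx/N$, with $F$ bounded and independent of $x$.

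Couple the given model and the Gaussian one through the same $V_m^-$. By (12), these arguments differ by $o_{\mathbb P}(1)$ between the two models. Uniform integrability transfers (11).

*Step 3: Reduction to $Md^2$ eigenvectors.* We have

$$T_{G(R^\star/2)}=T_C-[\Phi_N(R^\star/2)-R^\star/2].$$

Lemma 4 and Lemma 1(ii) therefore give $T_C\succeq a[R^\star]-o_{\mathbb P}(1)I$ as forms on $\mathcal H^-$. The intersection of $\mathcal H^-$ with the range of $\Pi_\eta$ has codimension at most $Md^2$ in that range. On this intersection, the form $[R^\star]$ is at most $(\eta+o_{\mathbb P}(1))/a$ times the squared norm. Also $\|R_N^\eta-R^\star\|=\varepsilon_\eta$. By the Courant–Fischer theorem, with probability tending to one, every eigenvalue discarded in line 4 of the algorithm is at most $\varepsilon_\eta$.

Let $y_1$ be the projection of $y$ onto the span of the $v_k$, and put $y_2:=y_0-y_1$. On the above event, $y_2^\top[R^\star]y_2\le\varepsilon_\eta\|y_2\|^2$, so $\|y_2-[\Xi]y_2\|\le\varepsilon_\eta\|y_2\|$. Consequently,

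$$\|y_2\|^2=\langle y_2,y_0\rangle\le\|y_2\|\big(\varepsilon_\eta\|y\|+\|[\Xi]y_0\|\big).$$

With (11) and uniform integrability, this gives $\mathbb E\|y_1-\tilde y\|^2=N\varepsilon_\eta$. The rows of $Qy_1$ lie in the row space of $\hat S_\eta$. Hence

$$\mathrm{acc}(\hat S_\eta)\ge\frac1N\mathbb E\big[2\langle s,Qy_1\rangle-\|Qy_1\|^2\big]=\alpha^\star+\varepsilon_\eta .$$

For approximate inputs, run the same proof using their Gaussian model in Step 1. The limits in (A3) are unchanged, and (12) still holds because $K_x$ changes by $o(1)$. ∎

*Remark 3.* The parameters need not be known. Suppose the $B_m$ have a known bound, and $K$ belongs to a known family that is uniformly Lipschitz in finitely many bounded parameters, such as the weights of several Laplacians with bounded degrees. Stack the outputs over a grid of mesh $1/\log N$. Adding rows cannot lower accuracy, so Theorem 1 holds for this embedding, which has $(\log N)^{O(1)}$ rows.

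## V. Minimax Bound

A competing method may use more than the row spaces, for instance through ridge penalties or by splitting a view. The next theorem shows that this gains nothing in the worst case.

**Theorem 2.** *Assume (A1)–(A3) and $s\sim\mathcal N(0,K)$. Let $\hat S$ be any possibly randomized embedding with at most $p_N=o(N)$ rows, computed from the views, the $\Omega_m$, $K$, and the $B_m$. Then*

$$\limsup_{N\to\infty}\ \inf_{\{A_m,\Sigma_m:\ A_m^\top\Sigma_m^{-1}A_m=B_m\}}\mathrm{acc}(\hat S)\le\alpha^\star .$$

*Proof.* We multiply (3) by random invertible matrices, independently across views. This defines a prior on the admissible parameters, and it suffices to bound the average accuracy. When treating a single view, we drop the index $m$ and write $n=N_m$.

*Step 1: The prior.* Fix $\delta\in(0,1)$, and set

$$k:=\lfloor(1-\delta)D\rfloor,\qquad e_j:=\frac{n(D-j)^2}{D(n-D)}.$$

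For $j\le k$, add $u_j^\top Y$ to row $j$ of (3), where the $u_j\sim\mathcal N(0,I/e_j)$ are independent. Gram–Schmidt writes the result as $L_0\hat X$. Here $L_0$ is lower triangular with positive diagonal, and $\hat X$ has orthonormal rows $f_1,\dots,f_D$.

The group of such triangular matrices is solvable, hence amenable. It therefore carries a sequence of laws for $L$ under which the total variation distance between $LL_0$ and $L$ tends to zero for every fixed $L_0$ [20]. Let the view be $LL_0\hat X$, with $L$ independent of everything else. For each $N$, take the laws far enough along this sequence. By dominated convergence, replacing the views by $L\hat X$ then changes the average accuracy by at most $1/N$.

Let $P_j$ project onto the span of $f_1,\dots,f_j$. Let $\mathcal F$ be generated by the method's internal randomness and, for each view, by

- $L$ and $f_1,\dots,f_k$;
- $Y(I-P_k)$;
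- the rows of $Z^-$ after the $k$-th.

Then $V$ and $L\hat X$ are $\mathcal F$-measurable, so we may assume that $\hat S$ is too. The joint law of $(s,y,V)$ is unchanged.

*Step 2: Residual Gram matrices.* Put $\Delta_j:=Y(I-P_j)Y^\top$. We claim that

$$\max_{0\le j\le k}\|\Delta_j/n-(1-j/D)I\|\to0\quad\text{in probability.}\tag{13}$$

For $j=0$, this follows from $\tau(C)=I$. Suppose $j/n\to t>0$, and split the first $j$ rows along the row space of $Y$ and its complement. The Woodbury identity gives

$$\Delta_j=\Delta_0^{1/2}(I+E^\top\mathcal W^{-1}E)^{-1}\Delta_0^{1/2}.$$

Here $E$ is $[u_1\cdots u_j]^\top\Delta_0^{1/2}$ plus a standard Gaussian matrix, and $\mathcal W$ is an independent $j\times j$ standard Wishart matrix with $n-d$ degrees of freedom.

Given $E$, the matrix $(E^\top\mathcal W^{-1}E)^{-1}$ is Wishart with $n-j$ degrees of freedom and scale $(E^\top E)^{-1}$ [21, Thm. 3.2.11]. Moreover, $E^\top E/n\to(\beta+t)I$, where $\beta:=\lim\sum_{i\le j}1/e_i=(1-c)t/(c-t)$. Thus

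$$\Delta_j/n\to\frac{1-t}{1+\beta}\,I=(1-t/c)\,I .$$

Monotonicity in $j$ makes the convergence uniform, proving (13).

*Step 3: The posterior score.* Given $Y$ and the earlier rows, row $j\le k$ is $\mathcal N(0,I+Y^\top Y/e_j)$. The vector $f_j$ is the direction of its projection onto a space of dimension $n-j+1$. The direction $f$ of an $\mathcal N(0,\Sigma)$ vector in dimension $\ell$ has density $(\det\Sigma)^{-1/2}(f^\top\Sigma^{-1}f)^{-\ell/2}$ with respect to the uniform law. By the matrix determinant lemma, the likelihood of $f_1,\dots,f_k$ is therefore proportional to

$$\prod_{j=1}^k\det(e_jI+\Delta_{j-1})^{(n-j)/2}\det(e_jI+\Delta_j)^{-(n-j+1)/2}.$$

Given $\mathcal F$, only the part $YP_k$ of $Y$ is unknown. The gradient of the log-likelihood in that variable is $\sum_{j=0}^{k-1}\Theta_jY(P_k-P_j)$. Its coefficients are $\Theta_0=(n-1)(e_1I+\Delta_0)^{-1}$ and, for $j\ge1$,

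$$\Theta_j=(e_jI+\Delta_j)^{-1}(e_{j+1}I+\Delta_j)^{-1}\Big\{\big((n-j)(e_j-e_{j+1})-e_j-e_{j+1}\big)I-2\Delta_j\Big\}.$$

We have $\Theta_0\to(1-c)I$. With $t=j/n$, (13) shows that the braces divided by $n$ equal, uniformly in $j$,

$$\frac{2(c-t)}{c(1-c)}\big((1-t)-(c-t)-(1-c)\big)I+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

Since $e_j/n$ is bounded below for $j\le k$, we get $\sum_{j\ge1}\|\Theta_j\|\to0$ in probability. This sum is at most a constant times $1+\|y\|^2/N$, and $\Theta_0$ is bounded. Both convergences thus hold in every $L^p$.

Let $P^\circ$ multiply each block on the right by its $P_k$. Adding the Gaussian prior, the negative log-density of $P^\circ y$ given $\mathcal F$ has gradient $P^\circ T_Cy+e$, where $\mathbb E\|e\|\|y\|=o(N)$. Integration by parts gives $\mathbb E[P^\circ T_Cyy^\top\mid\mathcal F]\approx P^\circ$. Hence every bounded $\mathcal F$-measurable operator $F$ of rank $o(N)$ satisfies

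$$\mathbb E\|FP^\circ T_Cy\|^2=\mathbb E\,\mathrm{Tr}(FP^\circ T_CP^\circ F^\top)+o(N)=o(N).\tag{14}$$

*Step 4: The remaining directions.* Split each block of $T_Cy$ into its components along and orthogonal to the row space of $Y$. The projector $P_D-P_k$ retains at most the fraction $\|\Delta_0^{-1/2}\Delta_k\Delta_0^{-1/2}\|$ of the energy of the first component. This fraction is at most one and tends to $\delta$.

Given $y$, the law of $P_D-P_k$ is invariant under rotations fixing the rows of $Y$. So on average it retains at most the fraction $(D-k)/(n-d)$ of the energy of the second component. With a constant independent of $\delta$,

$$\mathbb E\|(P-P^\circ)T_Cy\|^2\le O(\delta N)+o(N).\tag{15}$$

*Step 5: Conclusion.* Since $Hy=PT_Cy$, we have

$$s=Q\Pi_\eta y+QH^{-1}(P-\Pi_\eta)\big(P^\circ T_Cy+(P-P^\circ)T_Cy\big)+(s-Qy).$$

Project the rows of each term onto the row space of $\hat S$. This projection is $\mathcal F$-measurable and has rank at most $dp_N$. The first term has mean energy at most $N(\alpha^\star+\varepsilon_\eta)$, by (11). The second is controlled by (14) and (15). The third is independent of $\mathcal F$ with bounded covariance, and contributes $O(p_N)$. The triangle inequality in $L^2$ gives

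$$\limsup_N\ \inf\ \mathrm{acc}(\hat S)^{1/2}\le(\alpha^\star+\varepsilon_\eta)^{1/2}+O(\sqrt\delta/\eta).$$

Let $\delta\downarrow0$, and then $\eta\downarrow0$. ∎

Theorems 1 and 2 identify $\alpha^\star$ as the asymptotic minimax accuracy for Gaussian sources. They also show that the Gaussian law is least favorable among those satisfying (A2).

## VI. Recovery Thresholds

**Corollary 1.** *Assume (A1)–(A3). If $\lambda>1$, a single feature can attain accuracy bounded away from zero. If $\lambda\le1$ and $s\sim\mathcal N(0,K)$, every method with $o(N)$ features has worst-case accuracy tending to zero.*

*Suppose further that $d=1$ and $K$ has unit diagonal. Put $\rho_m^2:=B_m/(1+B_m)$ and*

$$n_{mm'}:=\sum_{i\in\Omega_m}\sum_{j\in\Omega_{m'}}K_{ij}^2-N_m\mathbf 1_{m=m'} .$$

*Then $\lambda>1$ exactly when the limit of the $M\times M$ matrix with entries*

$$n_{mm'}\,\rho_m^2\rho_{m'}^2\sqrt{\frac{(1-c_m)(1-c_{m'})}{D_mD_{m'}}}\tag{16}$$

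*has an eigenvalue greater than one.*

*Proof.* For the first claim, fix a small $\eta$ and pick at random one vector of an orthonormal basis of the row space of $\hat S_\eta$. Its accuracy is at least $\mathrm{acc}(\hat S_\eta)/(Md^3)$, so Theorem 1 and Lemma 1(iii) apply. The second claim follows from Theorem 2 and Lemma 1(iii).

For $d=1$, the matrix of $\Phi_N'$ has the nonnegative entries $(1-c_m)(\mathbf 1_{m=m'}+\rho_m^2\rho_{m'}^2n_{mm'}/N_m)$. Thus $\Phi_N'-I$ is a positive diagonal matrix times the symmetric matrix with entries $\rho_m^2\rho_{m'}^2n_{mm'}-\mathbf 1_{m=m'}D_m/(1-c_m)$. Rescaling the two factors by $N$, passing to the limit, and applying Sylvester's law of inertia gives (16). ∎

### A. Fully paired views

Take $M=2$, $K=I$, and full observation. The canonical correlation is $r=\rho_1\rho_2$. With $t_m:=(1-c_m)/c_m$, condition (16) reads $t_1t_2r^4>1$, the threshold of [6]. Above it, the fixed-point equation gives

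$$R_1^\star=\frac{t_1t_2r^4-1}{(1-r^2)(1+t_2r^2)},\qquad \tau_1(G(R^\star))=\frac{(1-r^2)\,t_1(1+t_2r^2)}{(t_1t_2r^2-1)(1+t_1r^2)} .$$

The last expression is the squared sine computed for sample CCA in [7, Eq. (4)], which provides an independent check of the formula.

### B. Partly paired views

Keep $K=I$, but let only $n$ entities appear in both views. The threshold becomes

$$r^2n>\sqrt{\frac{D_1D_2}{(1-D_1/N_1)(1-D_2/N_2)}} .$$

This gives the exact effect of the unpaired samples on the threshold. As their number grows, the condition approaches $r^2n>\sqrt{D_1D_2}$, the threshold for known covariances in [8].

### C. Views with no entity in common

On a path graph, take a Gaussian source with $K_{ij}=\theta^{|i-j|}$, where $0\le\theta<1$. Assign the nodes cyclically to $M$ views with common $\rho$ and $c$. The matrix (16) has asymptotically constant row sums, so recovery is possible exactly when

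$$\frac{2\theta^2\rho^4}{1-\theta^2}>\frac c{1-c}.$$

For one of these views alone, $\theta$ is replaced by $\theta^M$. For example, let $M=2$, $\theta=1/2$, and $c=1/4$. Neither view permits recovery by itself at any signal-to-noise ratio, even with the graph. Together they do so as soon as $\rho^4>1/2$, although they share no sample.

## VII. Conclusions

For unaligned views with Gaussian noise of unknown covariance, we obtained the exact asymptotic minimax accuracy for Gaussian sources under (A1)–(A3). A spectral variant of GMCCA approaches this value with boundedly many features, and retains the guarantee for non-Gaussian sources whose quadratic forms concentrate. The resulting threshold shows that graph correlations can replace paired samples entirely.

Particular non-Gaussian sources may allow nonlinear methods to do better. Non-Gaussian noise, unbounded source covariances, and the smallest sufficient number of features remain open.
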